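# The Optimal Geometric Rate of Average Consensus over Noisy Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed decision making needs averaging algorithms that agents can set up without global information and run over imperfect links. We consider $n$ agents that transmit bounded signals over a directed network whose weights are unknown and may change at every iteration, even in response to the signals. Each agent receives only a noisy weighted sum. We give an algorithm under which the agents agree and converge to the exact average *geometrically*, almost surely. It uses no identifiers and no information about the network or the noise. For normalized weights with minimum cut $\gamma$ and noise level $\sigma\ge1$, the error after $k$ iterations is $\exp(-\Omega(\gamma^2k/(\sigma^2n^3)))$. We prove that no algorithm can improve this exponent over the same class of networks and noises by more than an absolute constant factor. For independent Gaussian noise, we also show that even constant accuracy takes a number of iterations quadratic in $n$.

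*Keywords:* average consensus, communication noise, directed graphs, switching topology, almost sure convergence, fundamental limits.

## I. Introduction

Averaging is a basic step in the coordination of multi-agent systems. On directed graphs the standard tool is PushSum [2], which has four attractive properties. The agents synthesize it locally, its limit is the exact average, it converges geometrically, and it tolerates a changing topology [3]. Khatana and Salapaka [1] observed that additive communication noise destroys its convergence. They asked for an algorithm that retains its advantages under noise.

The existing results fall into three groups.

(i) *Decreasing gains.* On balanced graphs these give agreement under noise, with polynomial rates [4]–[6]. On fixed unbalanced graphs, gradient tracking reaches the exact solution at the mean-square rate $O(k^{-1+\epsilon})$ [7], and at a rate close to $k^{-1/3}$ with row-stochastic weights alone [8]. Exact mean-square averaging with over-the-air reception is obtained in [9].

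(ii) *Channel coding.* Codes give much faster convergence [10], and tree codes give a geometric rate on a fixed graph [11], [12]. These schemes need a receiver to hear the same identifiable neighbor throughout a codeword. Computation codes handle superposed signals, but need known channel gains [13].

(iii) *Dynamic and anonymous networks.* Worst-case switching is well studied for noiseless messages [14], [15]. Noisy anonymous communication has been studied on fixed graphs [16] and under uniformly random meetings [17].

This leaves two questions.

1. Can all four properties of PushSum be retained under persistent noise, with bounded signals?
2. If so, what is the best geometric rate?

This article answers both. Its contributions are as follows.

1. We propose the **L**ist-and-**R**elay averaging algorithm, `LR-Average`. It reaches the exact average at a geometric rate on every uniformly connected sequence of directed graphs, at any noise level (Theorem 1). The agents do not even need their out-degrees. The exponent is polynomial in $1/n$, whereas the general guarantee for *noiseless* PushSum is exponentially small in $n$ [3].
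2. We prove a matching converse for all algorithms, including nonlinear, randomized and centrally designed ones (Theorem 2). The optimal exponent is therefore of order $\gamma^2/(\sigma^2n^3)$.
3. For independent Gaussian noise, we show that constant accuracy requires order $\sigma^2n^2/\gamma^2$ iterations in large networks (Theorem 3). This is tight up to a factor $\log^2n$.

To our knowledge, neither a geometric rate nor a matching converse was previously available for noisy networks with unknown switching weights.

Several ingredients are borrowed. The repeated use of the noise-free initial values follows [1]. Our control signals are a form of noisy beeping [16], and relays accumulate evidence as in [18]. Resolving a decoding list by a short hash comes from [19]. The converse uses the dependence-balance principle of Hekstra and Willems [20]. Its network answers with a public prediction until that prediction fails, an idea from private data analysis [21], [22].

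Section II describes the problem and Section III the algorithm. Section IV proves convergence, Section V proves the lower bounds, and Section VI concludes.

## II. Definitions, Notations and Problem Description

### A. Definitions and notations

**Definition 1 (Cut).** Let $\mathbf P=[p_{ij}]$ be a nonnegative $n\times n$ matrix, where $p_{ij}$ is the weight of the link $j\to i$. For a nonempty proper subset $S$ of $[n]:=\{1,\dots,n\}$, let
$$\operatorname{cut}(\mathbf P,S):=\sum_{i\notin S}\sum_{j\in S}p_{ij}.$$

**Definition 2 (Sub-Gaussian variable).** A random variable $X$ is $\sigma$-sub-Gaussian if $\mathbb E e^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$.

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $\bar x$ for the mean of the entries of $x$, and $x^\pm:=\max(\pm x,0)$. Mutual information $I$ and relative entropy $D$ are in nats. The letter $C$ denotes absolute constants that may change from line to line.

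We use four standard facts [23], [24].

**(F1)** If each of $X_1,\dots,X_L$ is $\sigma$-sub-Gaussian given its predecessors, then for $x>0$,
$$\mathbb P\Big(\max_{l\le L}\sum_{t\le l}X_t\ge x\Big)\le e^{-x^2/(2\sigma^2L)},\qquad \mathbb E\exp\Big(\sum_{t\le L}\frac{X_t^2}{4\sigma^2}\Big)\le2^{L/2}.$$

**(F2)** Let $Y=m(U,V)+\xi$, where $\xi\sim\mathcal N(0,v\mathbf I)$ is independent of $(U,V)$. Then $I(U;Y\mid V)\le\mathbb E\|m(U,V)-m_0(V)\|^2/(2v)$ for every function $m_0$.

**(F3)** If $X-\mathbb EX$ is $\tau$-sub-Gaussian, then $\mathbb E(\mathbb E[X\mid U]-\mathbb EX)^2\le2\tau^2I(U;X)$.

**(F4)** For probability measures $\mathbb P,\mathbb Q$ and an event $E$,
$$\mathbb P(E)\ln(1/\mathbb Q(E))\le D(\mathbb P\|\mathbb Q)+\ln2.$$

### B. Setup

There are $n\ge2$ synchronous agents with initial values $u_i\in[0,1]$. Each agent wants the average $\bar u$. At iteration $k$, agent $j$ transmits $s_j(k)\in[-1,1]$ and agent $i$ receives
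$$r_i(k)=\sum_{j=1}^np_{ij}(k)s_j(k)+\eta_i(k).\tag{1}$$
Without a bound on the signals, the agents could remove the noise by scaling.

An *algorithm* specifies $s_i(k)$ and an estimate $z_i(k)$ as measurable functions of $u_i$, of $r_i(0),\dots,r_i(k-1)$, and of private coin tosses.

**Assumption 1.** The matrices $\mathbf P(k)$ are nonnegative, with row sums at most $\Lambda$. There are $\gamma>0$ and an integer $B\ge1$ such that, for all $k$ and $S$,
$$\sum_{t=k}^{k+B-1}\operatorname{cut}(\mathbf P(t),S)\ge\gamma B.$$

It follows that $\gamma\le\Lambda$. It also follows that every cut has total weight at least $\gamma(L-B)$ over any $L$ consecutive iterations.

The weights may depend on the initial values, the noise, and the past and current signals. We only require that a fresh coin toss be independent of everything before it.

**Assumption 2.** For each $i$ and $k$, the noise $\eta_i(k)$ is $\sigma$-sub-Gaussian given $\eta_i(0),\dots,\eta_i(k-1)$.

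As in [1], no independence between agents is assumed.

The model includes the fixed column-stochastic networks of [1] when their bounded link noises have zero conditional mean. It also includes graph sequences whose union over any $B$ consecutive iterations is strongly connected. If their nonzero weights are at least $p_{\min}$, one can take $\gamma=p_{\min}/B$.

### C. Summable gains under noisy communication

The algorithm of [1] limits the accumulated noise with a summable gain $\beta(k)$. Without noise, its numerator follows
$$x(k+1)=[\mathbf I+\beta(k)(\mathbf P-\mathbf I)]x(k)+\theta(k)x(0),$$
where $x(0)=u$ and $\theta(k)\ge0$. Its denominator $y(k)$ follows the same recursion from $y(0)=\mathbf 1$.

Summability also stops the mixing. Take $n=2$, $p_{ij}=1/2$, $u=(1,0)$ and $\beta(k)=(k+2)^{-2}$, so that $\prod_k(1-\beta(k))=1/2$. Then
$$y_1(k)=y_2(k)=1+\sum_{t<k}\theta(t),\qquad x_1(k)-x_2(k)\ge y_1(k)/2.$$
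The two ratios $x_i/y_i$ stay at least $1/2$ apart. The agreement claim of [1] therefore does not hold as stated, and we do not use its theorems.

## III. Average Consensus on Noisy Switching Networks

`LR-Average` rests on two strategies.

1. At each iteration, all agents that are not silent send the *same* signal. The unknown weights then act as a single nonnegative gain at each receiver.
2. An agent relays a message only after verifying it. The network can concentrate its gain on symbols that several messages share, so correlation alone only narrows the message to a list. A fingerprint drawn afterwards selects the right entry.

Epoch $m$ consists of the $T=2^m$ iterations $2^m\le k<2^{m+1}$. Each epoch starts afresh from the initial values, and its result is the estimate throughout the next epoch. Its only parameters are
$$h:=\lfloor T^{1/6}\rfloor,\qquad K:=h^4.$$

**The subroutine `Alarm`.** A call has a length $\ell$ and a threshold $\vartheta$. Each agent starts either active or inactive. Active agents send $1$ and inactive agents send $0$. An inactive agent becomes active once the sum of its received values in this call reaches $\vartheta$. An agent returns $1$ if it is active at the end, and $0$ otherwise. We take $\ell=h^3$ and $\vartheta=h^2$.

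**The subroutine `Max`.** Each agent enters an $h$-bit word and starts as a contender. The agents run one `Alarm` per bit, most significant first. The contenders whose bit is $1$ start active. If the call returns $1$, the contenders whose bit is $0$ withdraw. When every call computes the OR of its starting states, the returned bits form the largest word. This takes $K$ iterations.

**Packets.** A packet is a word $w\in\{0,1\}^K$. Its codeword $\mathbf c(w)\in\{-1,1\}^{hK}$ comes from the lexicographically first codebook satisfying Lemma 2 below. We write $\mathbf c_q(w)$ for its first $qK$ symbols. We also read $w$ as a polynomial with $h^3$ coefficients in the field $\mathbb F_{2^h}$. Its value $w(\alpha)$ is its *fingerprint* at $\alpha$.

**An epoch.** Each agent draws a uniform label from $\{1,\dots,2^h-1\}$ and marks itself *pending*. The pass number is set to $p=1$. The epoch is divided into frames, each made of five blocks of $K$ iterations.

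- **Block 1 (select).** This block is idle if a packet is in progress. Otherwise the pending agents enter their labels into `Max`, and the others enter $0$.
  - If the result is $0$, the pass is complete. All agents become pending, $p$ increases by one, and the rest of the frame is idle.
  - Otherwise the owner of the result becomes the *source* and stops being pending. Its packet $w$ consists of the binary digits $(p-1)K+1,\dots,pK$ of its initial value. It is the only *informed* agent.
- **Block 2 (relay).** In the $q$th frame of a packet, the informed agents send the $q$th group of $K$ symbols of $\mathbf c(w)$. The others send $0$. Let $\mathbf r_i\in\mathbb R^{qK}$ collect what agent $i$ has received in the relay blocks of this packet. Each uninformed agent lists the $h$ packets $w'$ with the largest $\langle\mathbf c_q(w'),\mathbf r_i\rangle$.
- **Blocks 3 and 4 (verify).** The source draws a fresh uniform $\alpha\in\mathbb F_{2^h}$. It announces $\alpha$ and $w(\alpha)$ by two calls of `Max`, in which the others enter $0$. An agent whose list contains a packet with this fingerprint adopts the first such packet and becomes informed.
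- **Block 5 (acknowledge).** Uninformed agents enter $1$ into `Max`, and the others enter $0$. If the result is $0$, everyone stores the packet under the source's label and the packet is finished.

At the end of the epoch, each agent holds one truncated initial value per label, formed from the completed passes. Its result is the mean of these values. Whenever an instruction is undefined, the agent sends or outputs $0$.

**Remark 1.** The algorithm involves none of $n,\gamma,B,\Lambda,\sigma$. Anonymous agents that do not know $n$ need the coins. Suppose that all agents suffer the same noise, and that each gives total weight $1/2$ to the holders of $0$ and $1/2$ to the holders of $1$. Deterministic agents then cannot distinguish the inputs $(0,1)$ from $(0,1,1)$.

## IV. Convergence Analysis

Assumptions 1 and 2 hold throughout this section, and $\nu:=\sigma+\Lambda$.

### A. Control signals and lists

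**Lemma 1.** *Let $\gamma(\ell-2nB)\ge2n\vartheta$. Suppose that during a call of `Alarm`, every partial sum of every agent's noise has absolute value less than $\vartheta$. Then all agents return the OR of the starting states.*

*Proof.* If no agent starts active, the agents receive only noise and none becomes active.

Suppose that some agent starts active and another ends inactive. The active set grows in fewer than $n$ iterations. Deleting those iterations leaves at most $n$ intervals, of total length at least $\ell-n$, on each of which the active set is constant. The noise-free signal delivered to inactive agents during these intervals totals at least
$$\gamma(\ell-n-nB)\ge2n\vartheta.$$
On the other hand, an agent that is still inactive after an iteration has received a noise-free total less than $2\vartheta$. Summing over the agents gives a contradiction. ∎

**Lemma 2.** *There is a codebook such that, for all $q\le h$ and $\mathbf r\in\mathbb R^{qK}$, fewer than $h$ packets satisfy*
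$$\langle\mathbf c_q(w),\mathbf r\rangle>3\sqrt K\,\|\mathbf r\|.\tag{2}$$
*In particular, every packet satisfying (2) is in the list formed from $\mathbf r$.*

*Proof.* Choose all symbols independently and uniformly. For a set $A$ of $h$ packets, the $hK$ coordinates of $\sum_{w\in A}\mathbf c(w)$ are independent and $\sqrt h$-sub-Gaussian. By (F1) and Markov's inequality, the squared norm of this sum exceeds $8h^2K$ with probability at most $2^{hK/2}e^{-2hK}$.

There are at most $2^{hK}$ such sets, and $2^{3/2}<e^2$. Hence some codebook satisfies the norm bound for every $A$. Truncation does not increase the norm, so
$$\sum_{w\in A}\langle\mathbf c_q(w),\mathbf r\rangle\le h\sqrt{8K}\,\|\mathbf r\|.$$
Thus (2) cannot hold for all members of $A$. ∎

### B. Geometric convergence under noise

Call an epoch *regular* if the following five conditions hold.

- **(R1)** The noise condition of Lemma 1 holds in every time slot reserved for `Alarm`.
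- **(R2)** In every relay block, each agent's noise has squared norm at most $4\sigma^2K$.
- **(R3)** For every agent, every packet $w$ and every run of $q\le h$ consecutive relay blocks, the noise vector $\boldsymbol\eta$ of that run satisfies $\langle\mathbf c_q(w),\boldsymbol\eta\rangle\ge-2\sigma K\sqrt q$.
- **(R4)** The labels are distinct.
- **(R5)** In every frame with a unique source, no listed packet other than the source's has the source's fingerprint at the drawn point $\alpha$.

Conditions (R1)–(R3) involve only the noise at fixed times, tested against fixed vectors. Their probability bounds therefore hold however the weights are chosen. By (F1), they fail with probabilities at most
$$2nTe^{-h/(2\sigma^2)},\qquad nT2^{K/2}e^{-K},\qquad nT2^Ke^{-2K},$$
respectively. Condition (R4) fails with probability at most $n^22^{-h}$.

For (R5), the lists and the source's packet are fixed before $\alpha$ is drawn. Two distinct polynomials of degree less than $h^3$ agree at $\alpha$ with probability at most $h^32^{-h}$. An epoch has at most $nT/K$ lists, each of size $h$, so (R5) fails with probability at most $nT2^{-h}$. Altogether,
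$$\mathbb P(\text{the epoch is not regular})\le6n^2T\exp\Big(-\frac{h}{2+2\sigma^2}\Big).\tag{3}$$

**Lemma 3.** *Let $q_*:=\lfloor1024\,n^2\nu^2/\gamma^2\rfloor+1$. Suppose that*
$$h\ge q_*,\qquad K\ge2B,\qquad\gamma(h^3-2nB)\ge2nh^2.\tag{4}$$
*Then in a regular epoch every adopted packet is correct, and a packet takes at most $q_*$ frames.*

*Proof.* By (R1) and Lemma 1, every call of `Max` is correct. By (R4), (R5) and induction over the frames, the agents agree on the schedule, each packet has one source, and every informed agent holds that source's packet $w$.

Let $\Gamma_i(q)$ be the total weight from informed agents to agent $i$ over the first $q$ relay blocks of the packet. The informed agents all send the same $\pm1$ symbols, so
$$\langle\mathbf c_q(w),\mathbf r_i\rangle=\Gamma_i(q)+\langle\mathbf c_q(w),\boldsymbol\eta_i\rangle.$$
By (R2), $\|\mathbf r_i\|\le(\Lambda+2\sigma)\sqrt{qK}$. If agent $i$ is uninformed after frame $q\le h$, then $w$ is missing from its list. Lemma 2 and (R3) then give
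$$\Gamma_i(q)\le2\sigma K\sqrt q+3(\Lambda+2\sigma)K\sqrt q\le8\nu K\sqrt q.\tag{5}$$

Suppose that some agent is uninformed after $q_*$ frames. The informed set grows in fewer than $n\le q_*/2$ of them. In each of the others, a weight of at least $\gamma(K-B)\ge\gamma K/2$ goes to agents that remain uninformed after that frame.

Apply (5) to each agent at the last of these $q_*$ frames after which it is uninformed, and sum over the agents. This gives
$$q_*\gamma K/4\le8n\nu K\sqrt{q_*}.$$
Hence $q_*\le1024\,n^2\nu^2/\gamma^2$, a contradiction. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $k_0$, bounded by a polynomial in $n,B,\nu$ and $1/\gamma$, with the following property. For every $k\ge k_0$, with probability at least $1-e^{-k^{1/7}}$, the estimates of `LR-Average` satisfy*
$$z_1(k)=\dots=z_n(k),\qquad|z_1(k)-\bar u|\le\exp\Big(-\frac{\gamma^2k}{40000\,\nu^2n^3}\Big).\tag{6}$$
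*Almost surely, (6) holds for all sufficiently large $k$.*

*Proof.* The estimates at iteration $k$ come from an epoch with $k/4<T\le k/2$. Beyond a polynomial threshold, (4) holds and the right side of (3) is at most $e^{-k^{1/7}}$.

Suppose that the epoch is regular. By Lemma 3, a pass takes at most
$$nq_*+1\le1025\,n^3\nu^2/\gamma^2$$
frames. Each frame has $5K$ iterations, and each pass delivers $K$ further digits of every initial value. All agents therefore hold the same first $d$ digits of every $u_j$, where
$$d\ge\frac{\gamma^2T}{5125\,\nu^2n^3}-K\ge\frac{\gamma^2T}{6000\,\nu^2n^3}.$$
The second inequality holds beyond a polynomial threshold because $K\le T/h^2$.

The common estimate is within $2^{-d}$ of $\bar u$, which gives (6). The last statement follows from the Borel–Cantelli lemma. ∎

**Remark 2.** The noise may also have an unknown constant mean at each agent, as in the experiments of [1]. The agents replace each iteration by two, send $s$ and then $-s$, and use half the difference of the two received values. The resulting system satisfies Assumptions 1 and 2.

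Boundedness of the noise alone is not enough. If $\mathbf P=(1-2\gamma)\mathbf I+2\gamma\mathbf 1\mathbf 1^\top/n$ with $\gamma\le1/2$, a noise of size $2\gamma/n$ can cancel one agent's signal at all the others.

## V. Lower Bounds for All Algorithms

In this section the algorithm is arbitrary. It may use identifiers and know all parameters. We assume $\gamma\le1/48$ and put $\kappa:=48\gamma$. The weights we construct are row stochastic and satisfy Assumption 1 with $B=\Lambda=1$.

### A. A connected network that reveals little

Call $x\in\mathbb R^n$ *split* if at least $n/4$ of its entries are nonnegative and at least $n/4$ are nonpositive. For any $x\in\mathbb R^n$, define
$$e(x):=\frac{\max_ix_i^+-\max_ix_i^-}{12n}.$$

**Lemma 4.** *For every split $x$ there is a row-stochastic matrix $\mathbf Q(x)$, measurable in $x$, whose cuts are all at least $1/48$ and which satisfies*
$$\mathbf Q(x)\,x=\tfrac12x+e(x)\mathbf 1.$$

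The proof is in the Appendix. Under these weights an agent hears only its own signal and one common number. That number is of order $1/n$ and is determined by just two agents.

When $x$ is not split we use
$$\mathbf H:=\tfrac12\mathbf I+\tfrac1{2n}\mathbf 1\mathbf 1^\top.$$
Its cuts are at least $1/4$, and $\mathbf Hx=\frac12x+\frac12\bar x\mathbf 1$.

### B. The optimal exponent

**Theorem 2.** *Let the noise vectors $\eta(k)$ be independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\succeq v\mathbf 1\mathbf 1^\top$ and $v\ge\gamma^2$. Let the $u_j$ be independent and uniform on $[0,1]$. For every algorithm there is a causal rule for choosing the weights such that, for all $i$ and $T$,*
$$\mathbb P\left(|z_i(T)-\bar u|>\frac1{8n}\exp\Big(-\frac{C\gamma^2T}{vn^3}\Big)\right)\ge\frac12.$$

The network predicts the median of the signals and applies Lemma 4 to the deviations from this prediction. To defeat the prediction, many agents must deviate together. Doing so uses up statistical dependence among them, and the network lets that dependence grow only slowly.

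*Proof.* Let $W_j$ consist of $u_j$ and all coins of agent $j$. Put $W=(W_1,\dots,W_n)$, and let $W_{-j}$ omit $W_j$. The $W_j$ are independent.

Write $\eta(k)=\xi(k)\mathbf 1+\zeta(k)$, where $\xi(k)\sim\mathcal N(0,v)$ and $\zeta(k)\sim\mathcal N(0,\Sigma-v\mathbf 1\mathbf 1^\top)$ are independent. Let $\xi'(k)$ be further independent $\mathcal N(0,v)$ variables.

*Step 1: the weights.* We construct the weights together with a record $\Pi_k=(O(0),\dots,O(k-1))$. The construction ensures that everything agent $j$ receives before iteration $k$ is a function of $(W_j,\Pi_k)$. The same is then true of $s_j(k)$ and $z_j(k)$. We omit the index $k$ where it is clear.

Let $\mu$ be the smallest median of the conditional law of $s_J$ given $\Pi_k$, where $J$ is an independent uniform index. Put $x:=s-\mu\mathbf 1\in[-2,2]^n$.

Let $g_j:=\operatorname{sign}(x_j)$ if $x_j\ne0$, and $g_j:=g_0$ otherwise. Since $\mu$ is a median, we can choose $g_0\in[-1,1]$ as a function of $\Pi_k$ so that
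$$\mathbb E[\bar g\mid\Pi_k]=0,\qquad\text{where }\bar g:=\frac1n\sum_{j=1}^ng_j.\tag{7}$$
Define
$$f:=\operatorname{sign}(\bar g)\min\{1,(4|\bar g|-1)^+\},\qquad\lambda:=f^2,$$
$$\psi:=f|f|,\qquad\phi:=(1-\lambda)e(x)+\lambda\bar x/2.$$

If $x$ is not split, more than $3n/4$ of its entries have the same strict sign. Then $|\bar g|>1/2$ and $\lambda=1$. We may therefore set
$$\mathbf P(k):=(1-\kappa)\mathbf I+\kappa\big[(1-\lambda)\mathbf Q(x)+\lambda\mathbf H\big],$$
omitting the term in $\mathbf Q$ when $\lambda=1$. Every cut of this matrix is at least $\kappa/48=\gamma$. By (1),
$$r_j=(1-\kappa/2)s_j+\kappa\mu/2+\zeta_j+Y,\qquad Y:=\kappa\phi+\xi.\tag{8}$$

Finally, put $Y':=\kappa\psi+\xi'$ and $O(k):=(Y,Y',\zeta)$. By (8), $r_j(k)$ is a function of $(W_j,\Pi_{k+1})$, as required. The agents do not receive $Y'$. It enters only the record.

*Step 2: the prediction rarely fails.* Put $\rho:=\kappa^2/v\le48^2$ and $\lambda_k:=\mathbb E\lambda(k)$. The vector $\zeta(k)$ is independent of $(W,\Pi_k,Y,Y')$, so it contributes nothing to the information terms below.

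We have $|\phi|\le\lambda+1/(6n)$ and $|\psi|=\lambda\le1$. Hence (F2) gives
$$I(W;O(k)\mid\Pi_k)\le\tfrac\rho2\,\mathbb E(\phi^2+\psi^2)\le2\rho(\lambda_k+n^{-2}).\tag{9}$$

Next let $m_j:=\mathbb E[Y'\mid W_j,\Pi_k]-\mathbb E[Y'\mid\Pi_k]$. The variable $g_j$ is a function of $(W_j,\Pi_k)$. Using (7) and $\psi\bar g\ge\lambda/4$, we get
$$\frac1n\sum_j\mathbb E[m_jg_j]=\kappa\,\mathbb E\big[(\psi-\mathbb E[\psi\mid\Pi_k])\bar g\big]=\kappa\,\mathbb E[\psi\bar g]\ge\frac{\kappa\lambda_k}4.$$
Since $|g_j|\le1$, the Cauchy–Schwarz inequality gives $\sum_j\mathbb Em_j^2\ge n\kappa^2\lambda_k^2/16$.

Given $\Pi_k$, the centered version of $Y'$ is $\sqrt{\kappa^2+v}$-sub-Gaussian by Hoeffding's lemma. Applying (F3) conditionally yields
$$\sum_jI(W_j;O(k)\mid\Pi_k)\ge\frac{n\rho\lambda_k^2}{32(1+\rho)}.\tag{10}$$

Independence of the $W_j$ implies
$$\sum_jI(W_j;\Pi_T)\le I(W;\Pi_T).$$
Expand both sides by the chain rule, and let $L:=\frac1T\sum_{k<T}\lambda_k$. By (9), (10) and Jensen's inequality,
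$$nL^2\le64(1+\rho)(L+n^{-2}).$$
If $L\ge1/n$, the right side is at most $128(1+\rho)L$. So in all cases
$$L\le128(1+\rho)/n\le C/n.\tag{11}$$

*Step 3: single agents have little influence.* Let a superscript $j$ denote a quantity recomputed after replacing $x_j$ by $0$, with $\mu$ and $g_0$ unchanged. Such a quantity is a function of $(W_{-j},\Pi_k)$.

We have $|\bar g-\bar g^j|\le2/n$, and hence $|f-f^j|\le8/n$. Both $|\lambda-\lambda^j|$ and $|\psi-\psi^j|$ are at most
$$|f-f^j|\,(|f|+|f^j|)\le\Delta:=\frac8n\Big(2\sqrt\lambda+\frac8n\Big).$$
Moreover,
$$\phi-\phi^j=(1-\lambda)(e-e^j)+\tfrac\lambda2(\bar x-\bar x^j)+(\lambda-\lambda^j)\big(\tfrac12\bar x^j-e^j\big),$$
so that $|\phi-\phi^j|\le|e-e^j|+\lambda/n+2\Delta$.

The difference $e-e^j$ is nonzero for at most two indices, and its absolute value is at most $1/(6n)$. Therefore
$$\sum_j\big[(\phi-\phi^j)^2+(\psi-\psi^j)^2\big]\le C\Big(\frac\lambda n+\frac1{n^2}\Big).$$
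Apply (F2) with the reference point $\kappa(\phi^j,\psi^j)$, and sum over $j$ and $k$. The chain rule and (11) give
$$\sum_jI(W_j;\Pi_T\mid W_{-j})\le C\rho T\Big(\frac Ln+\frac1{n^2}\Big)\le\frac{C\rho T}{n^2}.\tag{12}$$

*Step 4: the error.* Fix $i$. By (12) and independence, some $j\ne i$ satisfies
$$I(W_j;W_{-j},\Pi_T)\le\mathcal I:=\frac{C\gamma^2T}{vn^3}.$$
The estimate $z_i(T)$ is a function of $(W_{-j},\Pi_T)$. Given these variables, the event $E:=\{|z_i(T)-\bar u|\le\varepsilon\}$ confines $u_j$ to an interval of length $2n\varepsilon$.

Under the product of the laws of $W_j$ and $(W_{-j},\Pi_T)$, the event $E$ thus has probability at most $2n\varepsilon$. With $\varepsilon=e^{-2\mathcal I}/(8n)$, fact (F4) gives
$$\mathbb P(E)\le\frac{\mathcal I+\ln2}{2\mathcal I+\ln4}=\frac12.\qquad∎$$

Let $R^*$ be the supremum of the numbers $R$ for which some algorithm guarantees
$$\limsup_{k\to\infty}\frac1k\ln\max_i|z_i(k)-\bar u|\le-R\quad\text{almost surely},$$
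for all initial values, weights and noises satisfying Assumptions 1 and 2 with given parameters.

**Corollary 2.1.** *Let $\Lambda=1$, $\sigma\ge1$ and $\gamma\le1/48$. For all $n\ge2$ and $B\ge1$,*
$$\frac1{160000}\cdot\frac{\gamma^2}{\sigma^2n^3}\le R^*\le C\,\frac{\gamma^2}{\sigma^2n^3}.$$

*Proof.* The left inequality is Theorem 1 with $\nu\le2\sigma$.

For the right inequality, apply Theorem 2 with $\Sigma=\frac{\sigma^2}2(\mathbf I+\mathbf 1\mathbf 1^\top)$ and $v=\sigma^2/2$. Suppose that an algorithm guarantees the exponent $R$, and let $R'<R$. Under uniform initial values, its error is at most $e^{-R'T}$ with probability tending to one. Hence $R'\le C\gamma^2/(\sigma^2n^3)$. ∎

### C. Independent noise

Corollary 2.1 uses a noise with a common component. When the noises are independent, the agents might hope to gain by pooling their observations. The next theorem shows that the network can prevent this for a time quadratic in $n$.

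**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let all $\eta_i(k)$ be independent $\mathcal N(0,\sigma^2)$ variables, and let*
$$1\le T\le c\min\{\sigma^2n^2/\gamma^2,\ e^{cn}\}.$$
*For every algorithm there are $u\in\{0,1\}^n$ and a causal rule for the weights such that $|z_1(T)-\bar u|\ge1/20$ with probability at least $1/4$.*

*Proof.* Taking $c$ small forces $n$ to be large. Let $u^0=0$, and let $u^1$ equal $1$ exactly at the last $\lfloor n/8\rfloor$ agents. The two averages differ by at least $1/10$. Let $F$ be the set of the remaining agents, which includes agent $1$.

Define a reference law $\mathbb Q$ under which each $i\in F$ starts from $0$ and receives
$$(1-\kappa/2)s_i(k)+\kappa\mu(k)/2+\eta_i(k).\tag{13}$$
Here $\mu(k)$ is a median of the average of the $\mathbb Q$-laws of $s_i(k)$, $i\in F$. These medians are defined recursively and are deterministic. The agents of $F$ are therefore independent under $\mathbb Q$.

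Let $E$ be the event that, at some $k<T$, fewer than $n/4$ agents of $F$ have $s_i(k)\ge\mu(k)$, or fewer than $n/4$ have $s_i(k)\le\mu(k)$. Each count has mean at least $7n/16$. Hoeffding's inequality gives
$$\mathbb Q(E)\le2Te^{-n/16}\le e^{-n/32}.$$

For $b\in\{0,1\}$, let $\mathbb P^b$ be the law under which all $n$ agents start from $u^b$ and receive (13) plus $\kappa e(x(k))$, where $x(k):=s(k)-\mu(k)\mathbf 1$. The added term has absolute value at most $\kappa/(6n)$.

For $A\subseteq F$, let a subscript $A$ denote the law of the coins and received values of the agents in $A$ before iteration $T$. The chain rule and the convexity of relative entropy give
$$D(\mathbb P^b_A\|\mathbb Q_A)\le|A|\delta,\qquad\delta:=\frac{\kappa^2T}{72\sigma^2n^2}\le32c.$$

With $A=F$, fact (F4) gives $\mathbb P^b(E)\le32\delta+32(\ln2)/n\le1/8$. With $A=\{1\}$, Pinsker's inequality bounds the total variation distance by $\sqrt{\delta/2}\le1/8$.

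For at least one $b$, the event $|z_1(T)-\bar u^b|\ge1/20$ has $\mathbb Q$-probability at least $1/2$. Under $\mathbb P^b$, it then occurs outside $E$ with probability at least $1/4$.

Finally, choose $\mathbf P(k)=(1-\kappa)\mathbf I+\kappa\mathbf Q(x(k))$ when $x(k)$ is split, and $\mathbf P(k)=\mathbf H$ otherwise. With the same coins and noise, this network reproduces the $\mathbb P^b$ experiment outside $E$, by Lemma 4. ∎

**Remark 3.** For $\sigma\ge1$, $B=1$ and known parameters, the quadratic bound is tight up to a factor $\log^2n$. Take $\ell=\lceil C\sigma^2n^2\gamma^{-2}\ln n\rceil$ and $\vartheta=\gamma\ell/(4n)$. By Lemma 1 and (F1), an `Alarm` then fails with probability at most $2n^{1-C/16}$.

With $O(\log n)$ calls, the agents select the largest of a fresh set of random labels and read the leading digits of its owner's value. A constant number of such samples gives any fixed accuracy with any fixed confidence.

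## VI. Conclusion

Local synthesis, an exact limit, geometric convergence and tolerance of switching are all compatible with persistent communication noise and bounded signals. Over the networks and noises of Assumptions 1 and 2, the optimal exponent is of order $\gamma^2/(\sigma^2n^3)$. Anonymous agents attain this order without knowing any of its parameters.

Two questions remain. First, the cubic converse uses signal-dependent row-stochastic weights and a common noise component. Theorem 1 also covers independent noise, column-stochastic weights and weights fixed in advance, but we have not determined the best power of $n$ in those subclasses.

Second, our results concern communication time. The lists are computed by exhaustive search, and the polynomial $k_0$ has high degree. An implementation of the optimal exponent with low computational cost is open.

## Appendix: Proof of Lemma 4

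Let $M:=\max_ix_i\ge0$ and $N:=-\min_ix_i\ge0$, so that $e(x)=(M-N)/(12n)$. Since $e$ is odd, a matrix that works for $-x$ also works for $x$. We may thus assume $M\ge N$.

Renumber the agents so that $y:=x^+$ is nonincreasing, breaking ties by index. Then $y_1=M$ and $y_n=0$. The set $Z:=\{i:y_i=0\}$ has at least $n/4$ elements.

Put $a:=1/48$. For $l<n$, let $t_l:=y_{l+1}/y_l$ if $y_l>0$, and $t_l:=1$ otherwise. Build a matrix $\mathbf G$ by adding, for each $l<n$:

- weight $a$ to the link $l+1\to l$;
- weight $at_l$ to the link $l\to l+1$;
- weight $a(1-t_l)/|Z|$ to the link $l\to i$, for every $i\in Z$.

*Cuts.* If $S$ is not of the form $\{1,\dots,l\}$, then some $l\notin S$ has $l+1\in S$. The link $l+1\to l$ contributes $a$ to the cut.

If $S=\{1,\dots,l\}$, the link $l\to l+1$ contributes $at_l$. When $t_l<1$ we have $y_l>0$, so $Z$ lies outside $S$ and the links into $Z$ contribute a further $a(1-t_l)$. Thus every cut of $\mathbf G$ is at least $a$.

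*Rows.* Each row sum of $\mathbf G$ is at most $2a+an/|Z|\le1/8$. Since $t_ly_l=y_{l+1}$,
$$(\mathbf Gy)_i\le2ay_i+\frac a{|Z|}\sum_{l<n}(y_l-y_{l+1})\le\frac{y_i}{24}+\frac M{12n}.$$

Let $d_i:=x_i/2+e(x)-(\mathbf Gx)_i$ be the amount that row $i$ must still supply. From $y_i-N\le x_i\le y_i$ we obtain
$$d_i\ge\frac{y_i-N}2+\frac{M-N}{12n}-\frac{y_i}{24}-\frac M{12n}\ge-\frac78N.$$
From $(\mathbf Gx)_i\ge-N/8$ and $N\le M$ we obtain
$$d_i\le\frac M2+\frac M{12n}+\frac N8\le\frac78M.$$

Row $i$ has unused weight $\omega_i\ge7/8$, so $d_i/\omega_i\in[-N,M]$. Divide $\omega_i$ between an agent with value $M$ and an agent with value $-N$, so that together they contribute $d_i$.

The resulting matrix $\mathbf Q(x)$ is row stochastic and satisfies $\mathbf Q(x)x=x/2+e(x)\mathbf 1$. It dominates $\mathbf G$ entrywise, so its cuts are at least $1/48$. ∎
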